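# A Synthesis Theorem for Fully Partitioned Automata Against Markov Chains and Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully partitioned Büchi automaton, the state at each position of the accepting run is determined by the rest of the word. In this paper, we ask when the runs of an arbitrary generalised Büchi automaton can be chosen in this way with probability one. Suppose that every finite labelled Markov chain admits such a choice. We prove that a single Borel choice is then correct on every eventually recurrent word. Moreover, every stationary ergodic source then admits a choice computed by a fully partitioned automaton. The hypothesis is decidable. For a fixed number of accepting sets it is EXPTIME-complete, while the question for one parametric Markov chain with observable states and a fixed graph takes polynomial time.

## 1 Introduction

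Automata are the standard tool for checking linear time properties of probabilistic systems. Nondeterminism is the main obstacle, since a word with several runs must be counted only once.

Couvreur, Saheb and Sutre [5] avoid determinisation by using automata whose states accept disjoint languages. Li, Liu, Turrini, Hahn and Zhang [12] develop this approach for parametric Markov chains. They work with *fully partitioned* automata, in which every word is accepted from exactly one state. The current state is then a function of the future of the word, and the unknowns of their equation system are the probabilities of its values. Their Lemma 1 shows that a suitable finite path of the chain pins down a piece of the run.

Every ω-regular language has a fully partitioned automaton [3]. But this does not tell us whether the runs of a *given* automaton can be chosen from the future alone. We call such a choice a *selector*. The same question arises when unknown propositions in an LTL formula are to be defined by future properties so that the formula holds at all times. A selector cannot use the past, a clock, or random bits. Hence it may fail to exist even when every word has an accepting run.

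In this paper, we study the automata that have an almost surely correct selector on every finite labelled Markov chain. This hypothesis looks weak. The selector may depend on the chain, may be any Borel map, and may fail on a null set. We show that it has the following consequences (Theorem 2 and Corollary 1).

- One selector is correct on *every* eventually recurrent word, with no exceptional set. In particular, it serves all stationary sources at once.
- Every stationary ergodic source, however long its memory, has a selector computed by a fully partitioned automaton.

We also show that the hypothesis is decidable, and EXPTIME-complete for a fixed number of accepting sets (Theorem 3). For a fixed number of accepting sets, a single parametric chain with observable states and a fixed graph can be checked in polynomial time (Theorem 4).

Two examples mark the limits of these results. An individual ergodic source can have a selector but no finite-state one. The first conclusion also fails for general non-stationary sources.

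*Related Work.* For reverse deterministic automata driven by independent letters, the link between selectors and synchronising words is known in probability theory. It underlies coupling from the past [14] and Yano's work on road colourings [18]. Our collapsing products extend the directing words of Imreh and Steinby [10] by safety and acceptance requirements.

The closest notion in verification is that of good-for-MDPs automata [9]. Schewe, Tang and Zhanabekova [16] place their recognition in EXPTIME using tree automata, and our upper bound also uses tree automata. There, as in Church synthesis [2], a strategy starts at a first position and keeps memory from then on. A selector reads the word backwards and has no first move. Varacca and Völzer [17] show that probabilistic and topological largeness agree for ω-regular properties of a fixed finite system, whereas we quantify over all sources. Measurable and Borel solutions of local constraints are compared for paths in [8] and for regular trees in [1].

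We are not aware of an earlier result that transfers almost sure solvability from finite Markov chains to all recurrent words or all stationary sources.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $[1..k]=\{1,\dots,k\}$. For $w=a_0a_1\dots\in\Sigma^\omega$, we write $w(i)=a_ia_{i+1}\dots$ and $w[i,j)=a_i\dots a_{j-1}$. We write $z\sqsubseteq z'$ if $z$ is a prefix of $z'$.

*Recurrent Words.* A word $w$ is *recurrent* if each of its factors occurs infinitely often. It is *eventually recurrent* if some suffix is recurrent. A recurrent word that is eventually periodic is periodic.

Let $z$ be a non-empty factor of $w$. If $i<j$ are the starting positions of two consecutive occurrences of $z$, then $w[i,j)$ is a *return word* to $z$ [6]. The set $R_w(z)$ of return words depends only on the set of factors of $w$.

*Generalised Büchi Automata.* A GBA is a tuple $\mathcal A=(\Sigma,Q,T,\{F_1,\dots,F_k\})$ with transitions $T\subseteq Q\times\Sigma\times Q$ and accepting sets $F_i\subseteq T$, where $k\ge1$. A run may start in any state. It is *accepting* if it meets every $F_i$ infinitely often.

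A GBA $\mathcal B$ is *fully partitioned* if each word $w$ has an accepting run from exactly one state, which we denote by $\lambda_{\mathcal B}(w)$. Carton and Michel [3] prove that every ω-regular language is accepted from some set of states of such an automaton. Taking products, we see that a map $\lambda$ from $\Sigma^\omega$ to a finite set has ω-regular fibres if and only if $\lambda=\pi\circ\lambda_{\mathcal B}$ for some fully partitioned $\mathcal B$ and some map $\pi$. In this case we call $\lambda$ *finite-state*.

*Probability Theory.* A *source* is a Borel probability measure on $\Sigma^\omega$. It is *stationary* if it is invariant under $w\mapsto w(1)$. It is *ergodic* if, in addition, all invariant events have probability 0 or 1. Almost all words of a stationary source are recurrent. For an ergodic source, almost all words also have the same factors.

A *Markov chain* has a finite set $S$ of states, an initial state, a transition matrix $\mathbf P$, and a labelling $S\to\Sigma$ that need not be injective. Its label sequence is a source. Almost every path enters a bottom strongly connected component (BSCC) and takes each finite path of that component infinitely often. Its label sequence is therefore eventually recurrent.

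*Trees.* We view $\Sigma^*$ as the tree in which the children of $u$ are the words $au$ with $a\in\Sigma$. A labelling of this tree by a finite set is *regular* if its fibres are regular languages.

**Theorem 1 (Rabin [15]).** *The monadic second-order (MSO) theory of this tree is decidable. If an MSO formula is satisfied by some labelling, then it is satisfied by a regular labelling.*

## 3 Selectors and Strategies

In this section we fix a GBA $\mathcal A$, state the problem, and introduce the objects used to solve it.

### 3.1 Selectors

**Definition 1.** A *selector* is a Borel map $\lambda\colon\Sigma^\omega\to Q$. It is *correct on* $w=a_0a_1\dots$ if
$$\lambda(w(0))\;a_0\;\lambda(w(1))\;a_1\;\lambda(w(2))\dots$$
is an accepting run. It is a selector *for* a source if it is correct on almost every word. The automaton is *Markov selectable* if it has a selector for every Markov chain.

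A fully partitioned automaton $\mathcal B$ is Markov selectable, since $\lambda_{\mathcal B}$ is correct on all words.

*Example 1.* Let $\Sigma=Q=\{0,1\}$, and take the accepting transitions $(q,a,a)$ for all $q$ and $a$. A selector has to recover the first letter of $w$ from $w(1)$. This is impossible for a fair coin. It is possible for the ergodic source carried by a Sturmian shift, in which all words but one have a unique extension to the left.

However, no finite-state selector $\pi\circ\lambda_{\mathcal B}$ works for that source. The state $p_i=\lambda_{\mathcal B}(w(i))$ is determined by $a_i$ and $p_{i+1}$, and correctness gives $a_i=\pi(p_{i+1})$. So $p_i$ is a fixed function of $p_{i+1}$, which forces $w$ to be periodic.

*Remark 1.* Let $\varphi$ be an LTL formula over $\Sigma\times\Gamma$, where $\Gamma$ holds the values of unknown propositions. A Borel map $\eta\colon\Sigma^\omega\to\Gamma$ annotates position $i$ of $w$ by $\eta(w(i))$. Take a fully partitioned automaton that accepts $\square\varphi$ from a set $U$ of states. Form the GBA on $U\times\Gamma$ that has a transition $((p,\gamma),a,(p',\gamma'))$ for each transition $(p,(a,\gamma),p')$, with the same acceptance. Its selectors yield, and are obtained from, the maps $\eta$ that make $\square\varphi$ true on the words in question. So Theorem 2 applies to this problem as well.

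### 3.2 Strategies and Their Effects

**Definition 2.** A *strategy* is a labelling $\sigma\colon\Sigma^*\to Q$ such that $(\sigma(au),a,\sigma(u))\in T$ for all $a$ and $u$. It is a strategy *from* $\sigma(\varepsilon)$.

A strategy builds a run over $u$ from right to left. Let $\mathrm{acc}_\sigma(u)$ be the set of indices $i$ such that this run meets $F_i$. We say that $\sigma$ *closes* $u$ if $\sigma(u)=\sigma(\varepsilon)$ and $\mathrm{acc}_\sigma(u)=[1..k]$.

Let $\emptyset\ne Y\subseteq Q$. A *$Y$-team* is a family $\tau=(\tau_y)_{y\in Y}$ in which $\tau_y$ is a strategy from $y$. It is *regular* if all its members are. Its *effect* on $u$ is the map
$$\tau[u]\colon\ y\mapsto(\tau_y(u),\mathrm{acc}_{\tau_y}(u)).$$

The maps $Y\to Y\times2^{[1..k]}$ form a finite monoid $E_Y$. In a product the right factor acts first: if $g(y)=(y',\alpha)$ and $f(y')=(y'',\beta)$, then $(fg)(y)=(y'',\alpha\cup\beta)$. An element of $E_Y$ is *collapsing* if it is constant with a value of the form $(q,[1..k])$.

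**Definition 3.** Let $\emptyset\neq C\subseteq\Sigma^+$.

1. A strategy $\sigma$ is *$Y$-safe* for $C$ if $\sigma(\varepsilon)\in Y$ and $\sigma(C)\subseteq Y$. A $Y$-team is *safe* for $C$ if all its members are $Y$-safe for $C$.
2. For $f\in E_Y$, the set $C$ *realises* the pair $(Y,f)$ if $\tau[u]=f$ for some $u\in C$ and some $Y$-team $\tau$ that is safe for $C$. It realises the pair *regularly* if $\tau$ can be chosen regular.
3. A set of pairs is *sufficient* if it contains pairs $(Y,f_1),\dots,(Y,f_m)$, with repetitions allowed, such that $f_1\cdots f_m$ is collapsing.
4. The set $C$ is *positive* if the set of pairs that it realises is sufficient.

There are only finitely many pairs, and a team is a tuple of labellings. Hence positivity is an MSO property of $C$.

**Definition 4.** An *anchor* of a recurrent word $w$ is a pair $(z,\sigma)$, where $z$ is a non-empty factor of $w$ and $\sigma$ is a regular strategy that closes every word of $R_w(z)$.

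Given an anchor, we can put the state $\sigma(\varepsilon)$ at every occurrence of $z$ and let $\sigma$ fill in the gaps.

## 4 Selector Synthesis

We obtain anchors in three steps. Markov chains yield positive sets, their teams can be made regular, and regular teams can be scheduled along any recurrent word.

**Lemma 1.** *Let $u_1,u_2,\dots$ be independent random words with a common distribution whose support is $C\subseteq\Sigma^+$, and let $x=u_1u_2\cdots$. Suppose that, for every $v\in\Sigma^*$, the selector $\lambda$ is almost surely correct on $vx$. Then $C$ is positive. If $C=\{u\}$, then some strategy closes $u$.*

*Proof.* Put $x_n=u_{n+1}u_{n+2}\cdots$ and $\sigma_n(v)=\lambda(vx_n)$. Let $Y$ be the set of values that $\lambda(x)$ takes with positive probability. Each $x_n$ has the same law as $x$. For $u\in C$, the law of $ux$ is absolutely continuous with respect to that of $x$. Hence, almost surely, every $\sigma_n$ is a strategy that is $Y$-safe for $C$. In particular, there is a $Y$-safe strategy from every $y\in Y$, so every $Y$-safe strategy belongs to a safe team.

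Fix $q\in Y$. By Lévy's zero-one law, there are $v_1,\dots,v_m\in C$ such that
$$\Pr(\lambda(x)\ne q\mid u_1=v_1,\dots,u_m=v_m)<\min_{y\in Y}\Pr(\lambda(x)=y).$$
The word $x_m$ is independent of this condition. So for each $y\in Y$, the event that $\lambda(x_m)=y$ and $\lambda(x)=q$ has positive conditional probability.

Let $Y_0=\{q\}$. Let $Y_i$ consist of the states from which some $Y$-safe strategy $\sigma$ has $\sigma(v_i)\in Y_{i-1}$. The strategies $\sigma_1,\dots,\sigma_m$ on the above events show that $Y_m=Y$. For each $i$, choose a safe team whose effect on $v_i$ sends $Y_i$ into $Y_{i-1}$. The product $g$ of these effects sends every state of $Y$ to $q$.

On the event $\lambda(x)=q$, Poincaré recurrence almost surely gives infinitely many $n$ with $\lambda(x_n)=q$. The selected run is almost surely accepting. We can thus fix an outcome and such an $n$ for which the run over $u_1\cdots u_n$ meets all accepting sets. Extend $\sigma_1,\dots,\sigma_n$ to safe teams, and let $f$ be the product of their effects on $u_1,\dots,u_n$. Then $f(q)=(q,[1..k])$, so $fg$ is collapsing.

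If $C=\{u\}$, then the selected run on $u^\omega$ has period $|u|$, so $\sigma_0$ closes $u$. ∎

The set of return words of an arbitrary recurrent word need not be regular. Safety on such a set can require unbounded memory. The next lemma shows that this memory can be avoided when *all* sets are positive. Its proof uses the familiar device of choosing moves that minimise an ordinal rank.

**Lemma 2.** *Suppose that every non-empty subset of $\Sigma^+$ is positive. Then, for every non-empty $C_0\subseteq\Sigma^+$, the set of pairs that $C_0$ realises regularly is sufficient.*

*Proof.* Suppose that this fails for $C_0$. Let $\Phi$ be the set of pairs that $C_0$ does not realise regularly. The complement of $\Phi$ is not sufficient, so every non-empty $C$ realises a pair in $\Phi$.

We apply this fact by transfinite recursion, each time to the set of words not yet listed. This gives an enumeration $(u_\alpha)$ of $\Sigma^+$, together with pairs $(Y_\alpha,f_\alpha)\in\Phi$ and $Y_\alpha$-teams $\tau^\alpha$, such that
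$$\tau^\alpha[u_\alpha]=f_\alpha\qquad\text{and}\qquad\tau^\alpha\text{ is safe for }\{u_\beta\mid\beta\ge\alpha\}.$$

Let $Y\subseteq Q$ and $v\in\Sigma^*$, and let $q$ be a state from which there is a strategy. Define $\rho_Y(v,q)$ as the least ordinal $\alpha$ for which some strategy $\sigma$ from $q$ satisfies
$$\sigma(u)\in Y\quad\text{whenever }uv=u_\beta\text{ with }\beta\ge\alpha .$$
Choose a strategy $\sigma$ that attains this minimum, and put $\pi_Y(v,q,a)=\sigma(a)$. For the other states $q$, define $\pi_Y(v,q,a)$ arbitrarily. Whenever $\rho_Y(v,q)$ is defined, the strategy $u\mapsto\sigma(ua)$ shows that
$$\rho_Y(av,\pi_Y(v,q,a))\le\rho_Y(v,q).\tag{1}$$

We regard $\pi=(\pi_Y)_Y$ as a labelling of the nodes $v$ by a finite set. A $Y$-team $\tau$ *follows $\pi$ at $av$* if $\tau_y(av)=\pi_Y(v,\tau_y(v),a)$ for all $y\in Y$. We claim that $\pi$ has the following property.

> (∗) Every non-empty $C\subseteq\Sigma^+$ realises a pair in $\Phi$ by a team that follows $\pi$ at all but finitely many nodes.

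Given $C$, let $\alpha$ be least with $u_\alpha\in C$, and put $Y=Y_\alpha$. Let $\tau$ agree with $\tau^\alpha$ on the suffixes of $u_\alpha$ and follow $\pi$ elsewhere. Then $\tau[u_\alpha]=f_\alpha$.

We also have $\rho_Y(v,\tau_y(v))\le\alpha$ for all $v$ and $y$. On the suffixes of $u_\alpha$, this is witnessed by $u\mapsto\tau^\alpha_y(uv)$. At the other nodes it follows from (1) by induction. Taking $v=u_\beta$ with $\beta\ge\alpha$, and $u=\varepsilon$ in the definition of $\rho_Y$, we get $\tau_y(u_\beta)\in Y$. So $\tau$ is safe for $C$, which proves (∗).

Property (∗) does not mention the enumeration, and it is an MSO property of $\pi$. By Theorem 1, it holds for some regular $\pi$. A team that follows a regular $\pi$ at all but finitely many nodes is regular. Applying (∗) to $C_0$ now contradicts the definition of $\Phi$. ∎

Positivity provides a finite sequence of effects with a collapsing product. A Markov chain would sooner or later emit the required words in the required order, but a recurrent word need not do so. We therefore realise the effects one at a time, on return words to longer and longer factors. The use of a marker that cannot occur twice in close succession is borrowed from symbolic dynamics [11].

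**Lemma 3.** *Suppose that every word of $\Sigma^+$ is closed by some strategy, and that every non-empty subset of $\Sigma^+$ is positive. Then every recurrent word $w$ has an anchor.*

*Proof.* If $w=u^\omega$ with $u$ primitive, then $R_w(u)=\{u\}$. Some strategy closes $u$, and by Theorem 1 some regular strategy does. So we may assume that $w$ is not eventually periodic. We write $R$ for $R_w$, and all words named $z$ below are non-empty factors of $w$.

Let $\Phi(z)$ be the set of pairs that $R(z)$ realises regularly, and put $\Psi(z)=\bigcup_{z'\sqsupseteq z}\Phi(z')$. Choose $z_0$ such that $\Psi(z_0)$ is minimal under inclusion. Extending $z$ can only shrink $\Psi(z)$, so
$$\Phi(z_0)\subseteq\Psi(z)\quad\text{for every }z\sqsupseteq z_0.\tag{2}$$
By Lemma 2, there are $(Y,f_1),\dots,(Y,f_m)\in\Phi(z_0)$ such that $f_1\cdots f_m$ is constant with value $(q,[1..k])$.

We show, for $l=m,m-1,\dots,0$, that there are $z\sqsupseteq z_0$ and a regular $Y$-team $\tau$ with
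$$\tau[s]\in f_{l+1}\cdots f_m\,E_Y\quad\text{for all }s\in R(z).\tag{3}$$
For $l=0$, this says that $(z,\tau_q)$ is an anchor. For $l=m$, we take $z_0$ and any regular $Y$-team that is safe for $R(z_0)$. Now assume that $z$ and $\tau$ satisfy (3) for some $l\ge1$.

*The new factor.* By (2), there are $z'\sqsupseteq z$, a regular $Y$-team $\tau'$ that is safe for $R(z')$, and $u\in R(z')$ such that $\tau'[u]=f_l$. Choose three consecutive occurrences of $z'$ in $w$ at which the suffixes are $uvw'$, $vw'$ and $w'$.

Since $w$ is not eventually periodic, $vw'\ne w'$. So $w'$ has a prefix $t\sqsupseteq z'$ that is not a prefix of $vw'$. Put
$$r=vt\qquad\text{and}\qquad z''=ur.$$
Both are factors of $w$ that extend $z'$. If $r$ occurs at position $i$, then the next occurrence of $z'$ is at $i+|v|$. The word $t$ occurs there, and therefore $r$ does not. Thus:
$$r\text{ never occurs at two consecutive occurrences of }z'.\tag{4}$$

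*The new team.* We describe how a team $\tau''$ builds its runs over a word $s$ from right to left. Cut $s$ into *pieces* at the positions where $z'$ occurs in $sz''$. Call a piece *special* if an occurrence of $r$ starts at its right end.

- On a special piece, use $\tau'$.
- Cut every other piece further at the occurrences of $z$, and use $\tau$ on each part.

At each cut, continue with the member of the next team that is indexed by the current state. If that state is outside $Y$, keep the current strategy for ever. The team $\tau''$ is regular, because the cuts and the special pieces can be detected with a window of $|z''|$ letters.

Let $s\in R(z'')$. Then $sz''$ is a factor of $w$. So all pieces lie in $R(z')$, all parts lie in $R(z)$, and $\tau''[s]$ is a product of elements of $E_Y$.

The word $sz''$ begins with $uvt$. We cannot have $s=u$, since $r$ would then occur at the consecutive occurrences $|u|$ and $2|u|$ of $z'$, contrary to (4). Hence the first two pieces of $s$ are $u$ and $v$. The piece $u$ is special and contributes $f_l$. By (4), the piece $v$ is not special, so its first part contributes an element of $f_{l+1}\cdots f_mE_Y$. Therefore $\tau''[s]\in f_lf_{l+1}\cdots f_mE_Y$, which is (3) for $l-1$. ∎

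We can now prove the main result.

**Theorem 2.** *For every GBA $\mathcal A$, the following conditions are equivalent, and it is decidable whether they hold.*

1. *$\mathcal A$ is Markov selectable.*
2. *Every word of $\Sigma^+$ is closed by some strategy, and every non-empty subset of $\Sigma^+$ is positive.*
3. *Every recurrent word has an anchor.*
4. *Some selector is correct on every eventually recurrent word.*

*Proof.* (1)⇒(2). Let $C\subseteq\Sigma^+$ be non-empty and regular. Take a trim nondeterministic automaton for $C$. A random walk in it that stops with positive probability at each final state generates a distribution with support $C$.

Build a Markov chain $\mathcal M_C$ as follows. It emits one initial letter, then a random word with support $\Sigma^*$, and then independent samples from $C$ for ever. A selector for $\mathcal M_C$ satisfies the hypothesis of Lemma 1. So every non-empty regular set is positive, and the singletons show that every word is closed by some strategy. If some non-empty set were not positive, Theorem 1 would give a regular one.

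(2)⇒(3) is Lemma 3.

(3)⇒(4). Let $z\in\Sigma^+$ and let $\sigma$ be a regular strategy. Call an occurrence of $z$ in $w$ *good* if $z$ occurs infinitely often and $\sigma$ closes all return words from that occurrence on. Let $D_{z,\sigma}$ be the set of words that have a good occurrence. This set is ω-regular and is invariant under adding and removing finite prefixes. For $w\in D_{z,\sigma}$, put
$$\lambda_{z,\sigma}(w)=\sigma(w[0,i)),\quad\text{where }i\text{ is the first good occurrence},$$
and give $\lambda_{z,\sigma}$ a fixed value elsewhere. This map is MSO-definable over ω-words, and hence finite-state.

On a word of $D_{z,\sigma}$, it assigns $\sigma(\varepsilon)$ to every good occurrence. Before the first of them and between consecutive ones, it follows the run built by $\sigma$. Since $\sigma$ closes the words between them, these runs fit together into an accepting run.

There are countably many pairs $(z,\sigma)$. Enumerate them, and let $\lambda(w)=\lambda_{z,\sigma}(w)$ for the first pair with $w\in D_{z,\sigma}$, with a fixed value if there is none. This map is Borel, and it uses the same pair on all suffixes of a word. So it is correct on the union of the sets $D_{z,\sigma}$. By condition 3, this union contains every eventually recurrent word.

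(4)⇒(1) holds because the label sequence of a Markov chain is almost surely eventually recurrent.

Finally, condition 2 is an MSO sentence that can be computed from $\mathcal A$, so it is decidable by Theorem 1. ∎

**Corollary 1.** *Let $\mathcal A$ be Markov selectable. Then one map is a selector for all stationary sources, and every stationary ergodic source has a finite-state selector.*

*Proof.* The first claim follows from condition 4. Almost all words of an ergodic source are recurrent and have the same return words. They therefore share an anchor $(z,\sigma)$, and $\lambda_{z,\sigma}$ is correct on all of them. ∎

By Example 1, the existence of a selector for the ergodic source alone would not give the second claim.

## 5 Complexity Results

We first show that positivity can be tested by asking few questions about $C$. For $Y\subseteq Q$, we define two graphs.

- The graph $G_Y$ has vertex set $Y$. It has an edge $\sigma(\varepsilon)\to\sigma(u)$ for each $u\in C$ and each $\sigma$ that is $Y$-safe for $C$. An edge has *mark $i$* if $u$ and $\sigma$ can be chosen with $i\in\mathrm{acc}_\sigma(u)$.
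- The graph $G^2_Y$ has vertex set $Y\times Y$. It has an edge $(\sigma(\varepsilon),\sigma'(\varepsilon))\to(\sigma(u),\sigma'(u))$ for each $u\in C$ and all $\sigma,\sigma'$ that are $Y$-safe for $C$.

A *query* asks whether a given edge or mark is present for a given $Y$.

**Lemma 4.** *Positivity of $C$ can be decided in time polynomial in $|\mathcal A|$, given answers to queries.*

*Proof.* For each $q\in Q$, start with $Y=Q$. Delete from $Y$ the states that have no non-empty path to $q$ in $G_Y$, and repeat with the new $Y$ until nothing changes. Accept if, for some $q$, the final set satisfies three conditions:

- $q\in Y$;
- every vertex of $G_Y^2$ can reach $(q,q)$;
- for each $i$, an edge with mark $i$ can be reached from $q$ in $G_Y$.

Suppose that the procedure accepts. There is a $Y$-safe strategy from every state of $Y$, so $Y$-safe strategies from distinct states extend to a safe team. Following a path of $G_Y^2$ until it first meets the diagonal, we merge any two states by a product of realised effects. By repeating this, we send all of $Y$ to one state. We then move that state to $q$ and, for each $i$ in turn, through an edge with mark $i$ and back to $q$. The whole product is collapsing.

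Conversely, suppose that a product of realised effects on $Y'$ is collapsing, with state $q$. While $Y'\subseteq Y$, every $Y'$-safe strategy is $Y$-safe, so no state of $Y'$ is deleted. The product itself provides the marks. Given a pair of states of the final $Y$, move the first to $q\in Y'$ while keeping the second in $Y$. Then move the second to $q$ while keeping the first in $Y'$. Finally, apply the collapsing product to reach $(q,q)$. ∎

For the lower bound we use the following construction. Let $\mathcal N=(P,\Gamma,\delta,p_0,F)$ be a nondeterministic automaton on finite words. The Büchi automaton $\mathcal A_{\mathcal N}$ has alphabet $\Gamma\cup\{\#\}$, states $P\cup\{d,e\}$, and these transitions:

- $(p',a,p)$ for $p'\in\delta(p,a)$, which are not accepting;
- $(p_0,\#,p)$ for $p\in P$, which is accepting exactly when $p\in F$;
- $(e,a,e)$ for $a\in\Gamma$, which are accepting;
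- $(d,a,q)$ for every letter $a$ and every state $q$, which are not accepting.

Call $B\subseteq\Gamma^*$ *winnable* if there is a map $\eta$ from the prefixes of the words of $B$ to $P$ such that $\eta(\varepsilon)=p_0$, $\eta(va)\in\delta(\eta(v),a)$ for every such prefix $va$, and $\eta(v)\in F$ for some $v\in B$.

**Lemma 5.** *$\mathcal A_{\mathcal N}$ is Markov selectable if and only if every non-empty $B\subseteq\Gamma^*$ is winnable.*

The proof is given in Appendix A.

**Theorem 3.** *Fix the number $k\geq 1$ of accepting sets. Deciding whether a GBA $\mathcal A$ is Markov selectable is EXPTIME-complete. If $\mathcal A$ is not Markov selectable, then it has no selector for some Markov chain with $2^{|\mathcal A|^{O(1)}}$ states.*

*Proof.* We check condition 2 of Theorem 2. The states from which there is a strategy form the winning region of a safety game, which is computable in polynomial time. A word is closed by some strategy if and only if it labels a loop in this region that meets all accepting sets. These words are accepted by a nondeterministic automaton with at most $|Q|^22^k$ states. In exponential time we can test whether it accepts all of $\Sigma^+$, and otherwise find a rejected word $u$ of at most exponential length.

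We now search for a non-positive set $C$, which we view as a labelling of the tree. Each query is recognised by an alternating weak tree automaton of polynomial size. One component checks that a state $p$ wins the safety game at a node $v$. It requires $p\in Y$ if $v\in C$, and for every letter $a$ it sends some $a$-predecessor of $p$ to the node $av$. A second component guesses a finite path to a node of $C$, together with one or two runs along it that have the prescribed ends and mark. It calls the first component on every state of these runs. This is correct because a run extends to a $Y$-safe strategy exactly when it stays in the winning region. Negative answers are recognised by the dual automata.

Enumerate the exponentially many sequences of answers on which the procedure of Lemma 4 rejects. For each sequence, take the conjunction of its answers with the condition $\emptyset\ne C\subseteq\Sigma^+$. This is an alternating automaton of polynomial size. Its emptiness can be decided in exponential time, and if it is non-empty, then it accepts a regular tree of exponential size [7, 13].

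If condition 2 fails, then by Lemma 1 there is no selector for $\mathcal M_{\{u\}}$ or for $\mathcal M_C$. These chains have exponential size. Hardness is proved in Appendix B. ∎

The same construction shows that Theorem 2 does not extend to all words, or even to all sources.

*Example 2.* Let $\Gamma=\{a\}$, $P=\{p_0,p_1,g,h\}$ and $F=\{p_0,g\}$. From $p_0$ and $p_1$, the automaton $\mathcal N$ moves to $p_1$ or $g$. From $g$ and $h$, it moves to $h$. Every non-empty $B$ is winnable: unless $\varepsilon\in B$, enter $g$ at the end of a shortest word of $B$. So $\mathcal A_{\mathcal N}$ is Markov selectable.

Now consider $\#a^{n_1}\#a^{n_2}\cdots$, where the $n_j$ are independent and $n_j$ is uniform on $[1..2^j]$. Fix a selector $\lambda$ and the word $x$ that follows $a^{n_j}$. There is at most one $n$ such that $\lambda$ is correct on $a^nx$ and $\lambda(a^nx)=g$. So the probability that $\lambda$ is correct and takes an accepting transition at the $j$-th letter $\#$ is at most $2^{-j}$. By the Borel–Cantelli lemma, $\lambda$ is almost surely incorrect.

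Finally, we return to the setting of [12]. A *parametric Markov chain* has rational functions of parameters as its transition probabilities. As in that paper, we assume that the states are observable, meaning that $S=\Sigma$ and the labelling is the identity. We also assume that all evaluations under consideration give the same graph, which is part of the input.

**Theorem 4.** *Under these assumptions, the existence of a selector for a parametric Markov chain does not depend on the evaluation. If there is one, then a single finite-state selector works for all evaluations. For a fixed number of accepting sets, existence is decidable in polynomial time.*

The proof is given in Appendix C.

## 6 Conclusion

We have studied when the runs of a generalised Büchi automaton can be chosen from the future alone, as they are in a fully partitioned automaton. If this can be done almost surely on every finite Markov chain, then it can be done on every eventually recurrent word. On each stationary ergodic source it can then be done by a fully partitioned automaton. For a fixed number of accepting sets, the condition is EXPTIME-complete and has counterexamples of at most exponential size.

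We have not determined the exact complexity when the number of accepting sets is part of the input, and we have not implemented the procedures.

## Appendix

### A Proof of Lemma 5

We write $v^R$ for the reversal of $v$.

Suppose that every non-empty set is winnable, and fix a Markov chain. Let $B(w)$ be the set of $v\in\Gamma^*$ such that $\#v^R\#$ occurs infinitely often in $w$. This set is the same for all suffixes of $w$. Almost surely it is determined by the BSCC that the path enters, so only finitely many values $B$ matter. For each non-empty one, fix a map $\eta_B$ showing that it is winnable. Define $\lambda$ as follows.

- If $\#$ does not occur in $w$, put $\lambda(w)=e$.
- If $w=v^R\#v_1^R\#v_2^R\cdots$, where $B=B(w)$ is one of the above values, all $v_i$ lie in $B$, and $v$ is a prefix of a word of $B$, put $\lambda(w)=\eta_B(v)$.
- Otherwise, put $\lambda(w)=d$.

Almost surely, the selected run stays in $d$ for finitely many steps and then either stays in $e$ or follows $\eta_B$. In the latter case, a word $v\in B$ with $\eta_B(v)\in F$ appears infinitely often among the $v_i$. So the run is accepting in both cases.

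Conversely, suppose that $\mathcal A_{\mathcal N}$ is Markov selectable, and let $B\ne\emptyset$. By Theorem 2, the set $C=\{\#v^R\mid v\in B\}$ is positive. Take a collapsing product of realised effects on a set $Y$.

The only predecessor of $d$ is $d$, and the loops at $d$ are not accepting. Hence $d\notin Y$. Only $p_0$ and $d$ have transitions on $\#$, so every $Y$-safe strategy has value $p_0$ on all of $C$. In particular, $p_0\in Y$. Since the product is collapsing, some $Y$-safe strategy $\sigma$ from $p_0$ takes an accepting transition on some word of $C$. It never enters $d$ along a word of $C$, because it could not leave $d$ again. So $\eta(v)=\sigma(v^R)$ shows that $B$ is winnable. ∎

### B Proof of the Lower Bound in Theorem 3

By [4], acceptance is EXPTIME-hard for alternating polynomial-space machines that have binary branching and halt on every computation path. Given such a machine and an input, encode each computation path as a sequence of configurations. After a universal configuration, record the chosen successor by a letter $0$ or $1$, and use these two letters nowhere else.

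Let $V\subseteq\Gamma^*$ be the set of encodings of accepting paths. Call $B\subseteq V$ *balanced* if, whenever $vi$ with $i\in\{0,1\}$ is a prefix of a word of $B$, so is $v(1-i)$. Since all paths halt, the machine accepts if and only if there is a non-empty balanced set.

By guessing a local error in the usual way, we obtain a nondeterministic automaton $\mathcal N_0$ of polynomial size for $\Gamma^*\setminus V$. We make it complete by adding a sink.

A second automaton $\mathcal N_1$ has the initial state $\mathit{wait}$, the states $\mathit{bet}_0$ and $\mathit{bet}_1$, and the final state $\mathit{won}$. Its moves are as follows.

- From $\mathit{wait}$, every letter leads to $\mathit{wait}$, $\mathit{bet}_0$ or $\mathit{bet}_1$.
- From $\mathit{bet}_i$, the letter $i$ leads to $\mathit{won}$, the letter $1-i$ has no transition, and all other letters lead to $\mathit{wait}$.
- The state $\mathit{won}$ loops on every letter.

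Let $\mathcal N$ be the union of $\mathcal N_0$ and $\mathcal N_1$, with a fresh initial state that is final and has the outgoing transitions of both initial states. Let $B\ne\emptyset$.

If $B$ contains a word outside $V$, then $B$ is winnable. We follow an accepting run of $\mathcal N_0$ on that word and make arbitrary moves of $\mathcal N_0$ elsewhere.

If $B\subseteq V$ is not balanced, take a prefix $vi$ such that $v(1-i)$ is not a prefix. We enter $\mathit{bet}_i$ on the last letter of $v$ and bet nowhere else. So $B$ is again winnable.

If $B$ is balanced, then the only final state that can be reached on a word of $B$ is $\mathit{won}$. Reaching it requires $\eta(v)=\mathit{bet}_i$ for some prefix $vi$. But then $\eta(v(1-i))$ cannot be defined, so $B$ is not winnable.

By Lemma 5, $\mathcal A_{\mathcal N}$ is Markov selectable if and only if the machine rejects. Since EXPTIME is closed under complement, this proves hardness for $k=1$. For larger $k$, we add accepting sets that contain the given one. ∎

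### C Proof of Theorem 4

Remove the unreachable states of the chain. Define a GBA $\mathcal A'$ over the alphabet $S$, with states $(S\times Q)\cup\{d\}$ and these transitions:

- $((s,q),s,(s',q'))$ if $\mathbf P(s,s')>0$ and $(q,s,q')\in T$, which lies in the same accepting sets as $(q,s,q')$;
- $(d,s,(s',q'))$ if $\mathbf P(s,s')=0$, and $(d,s,d)$ for all $s$, which lie in no accepting set.

In each BSCC $K$, choose a state $s_K$. Let $C_K$ be the set of words $u\in s_K(S\setminus\{s_K\})^*$ such that $us_K$ is a path. We claim that there is a selector if and only if the following holds in $\mathcal A'$ for every $K$:

> (∗∗) $C_K$ is positive, and if $C_K=\{u\}$, then some strategy closes $u$.

*Necessity.* Let $\lambda$ be a selector for some evaluation. Put $\lambda'(w)=(s,\lambda(w))$ if $w$ is a path that starts in $s$, and $\lambda'(w)=d$ if $w$ is not a path.

A random path $x$ from $s_K$ is a concatenation of independent samples with support $C_K$. Every finite path that leads to $s_K$ occurs in the chain with positive probability. So $\lambda$ is almost surely correct on $vx$ whenever $vs_K$ is a path. It follows that $\lambda'$ is almost surely correct on $vx$ for every $v\in S^*$. Lemma 1 now gives (∗∗).

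*Sufficiency.* We construct a common anchor for all paths in $K$ that take every finite path of $K$ infinitely often. If $C_K=\{u\}$, we take $z=u$ and a regular strategy that closes $u$.

Otherwise, choose distinct $b,c\in C_K$. Choose also safe $Y$-teams $\tau^i$ and words $u_i\in C_K$ such that $\tau^1[u_1]\cdots\tau^m[u_m]$ is collapsing, with state $y$. Since $C_K$ is regular, Theorem 1 allows us to take these teams regular. Put
$$r=b^mc\,s_K\qquad\text{and}\qquad z=u_1\cdots u_m\,r.$$

Define a regular strategy $\sigma$ from $y$ as follows. On input $v$, cut $vz$ into blocks at the occurrences of $s_K$. Suppose that exactly $j$ blocks separate a block from the nearest occurrence of $r$ to its right. Use $\tau^{m-j}$ on that block if $j<m$, and use $\tau^1$ otherwise. As in Lemma 3, keep the current strategy if the state at a cut is outside $Y$.

Two occurrences of $r$ start at least $m+1$ blocks apart. So every return word to $z$ begins with $u_1\cdots u_m$, and $\sigma$ uses $\tau^i$ on $u_i$. All its other blocks lie in $C_K$ and keep the state in $Y$. Hence $\sigma$ closes every return word to $z$.

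We combine these finitely many anchors as in the proof of Theorem 2. The result is a finite-state selector of $\mathcal A'$ that is almost surely correct under every evaluation. An accepting run of $\mathcal A'$ over a path of the chain avoids $d$, so its projection to $Q$ is an accepting run of $\mathcal A$. This proves the claim. Condition (∗∗) depends only on the graph of the chain.

*Complexity.* The reversal of $C_K$ has a deterministic automaton with $|S|+O(1)$ states. Each query of Lemma 4 is therefore answered by solving a safety game and a reachability problem on products of polynomial size. For fixed $k$, we can also test in polynomial time whether a single word is closed by some strategy, as in the proof of Theorem 3. ∎
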